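# EXCEPTIONAL SAMPLE SIZES FOR U-STATISTICS: SHARP ESTIMATES UNIFORM IN THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a U-statistic of degree $d$ and rank $r<d$, divided by its standard deviation, can stay far from Gaussian chaos. The kernel has unit variance and ranges over an Orlicz ball whose Young function satisfies $M(u)/u^2\uparrow\infty$. For bounded kernels and $d-r\ge2$, a run of bad sample sizes starting at a large $N$ can reach the order $N^{2^{d-r-1}}$, and no further.

If the norming is left free, finite variance and a lower bound on the first absolute moment suffice. The sample sizes at which the Kolmogorov distance to Gaussian chaos exceeds $\varepsilon$ then satisfy $\sum 1/(n\ln n)=O(\ln(1/\varepsilon))$ uniformly in the kernel, and this order is exact. We also correct a moment inequality of Ostrovsky and Sirota.

## 1. Introduction. Notations. Statement of the problem.

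Let $\xi_1,\xi_2,\dots$ be i.i.d., and let $\Phi$ be a symmetric kernel of degree $d\ge2$ with $\mathbf E\Phi=0$ and $\mathbf E\Phi^2=1$. The law of $\xi_1$ is regarded as part of the kernel. We may assume that its $L_2$ space is separable. Write $|X|_p=(\mathbf E|X|^p)^{1/p}$, $[n]=\{1,\dots,n\}$, $\xi_I=(\xi_i)_{i\in I}$, and for $n\ge d$

$$U_n=\binom nd^{-1}\sum_{I\subset[n],\,|I|=d}\Phi(\xi_I),\qquad \sigma_n=|U_n|_2 .$$

A function $f$ of $m$ variables is *canonical* if it is symmetric and centered in each variable. The orthogonal projection $\Pi$ onto canonical functions is $\prod_j(1-\mathbf E_j)$ followed by symmetrization, where $\mathbf E_j$ integrates out the $j$-th variable. Put $Z_n(f)=n^{-m/2}\sum_{|I|=m}f(\xi_I)$. Hoeffding's decomposition (see [4]) is

$$U_n=\sum_{m=1}^d c_{m,n}\,n^{-m/2}Z_n(g_m),\qquad c_{m,n}=n^m\binom dm\binom nm^{-1}\in[1,C(d)].\tag{1.1}$$

Here $g_m$ is canonical and is a signed sum of $2^m$ conditional expectations of $\Phi$. Let $\delta_m=\mathbf Eg_m^2$. The *rank* is the least $m$ with $\delta_m>0$. Since $\sum\binom dm\delta_m=1$ and $\sigma_n^2=\sum\binom dm^2\binom nm^{-1}\delta_m$, we have

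$$\sigma_n^2\ge n^{-d},\qquad \sigma_n^2\ge\delta_mn^{-m}\quad(1\le m\le d).\tag{1.2}$$

The constants $C,c>0$ never depend on $\Phi$ or $n$.

Let $\mathcal G$ be the $L_2$-closure of the polynomials of degree at most $d$ in independent standard Gaussian variables. For $G\in\mathcal G$, and also for polynomials of degree at most $d$ in independent signs, hypercontractivity [4], [12] and the Paley–Zygmund inequality give

$$|G|_t\le(t-1)^{d/2}|G|_2\quad(t\ge2),\qquad \mathbf P(|G|\ge|G|_2/2)\ge c(d).\tag{1.3}$$

For non-constant $G\in\mathcal G$, the Carbery–Wright inequality [3] gives

$$\sup_x\mathbf P\big(|G-x|\le\tau\sqrt{\operatorname{Var}G}\big)\le C(d)\,\tau^{1/d}.\tag{1.4}$$

Fix an orthonormal basis $1,e_1,e_2,\dots$ for the law of $\xi_1$, and independent standard Gaussian variables $\gamma_{i,\nu}$, independent of the sample. For $T\subset[n]$ let $\Gamma_T$ be the linear $L_2$-isometry which replaces $e_\nu(\xi_i)$ by $\gamma_{i,\nu}$, for $i\in T$, in the product basis. Put $\Gamma=\Gamma_{[n]}$ and $G_n=\Gamma(U_n/\sigma_n)\in\mathcal G$. We use two distances:

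$$\Delta_n=W_p(U_n/\sigma_n,\,G_n),\qquad D_n=\inf_{G\in\mathcal G}\sup_x|\mathbf P(U_n\le x)-\mathbf P(G\le x)| .$$

Here $p\ge2$ is fixed, and $W_p(X,Y)$ is the infimum of $|X-Y|_p$ over couplings. The first distance refers to the natural norming and controls moments, since $|U_n/\sigma_n|_p\le(p-1)^{d/2}+\Delta_n$. The second does not depend on any norming. Sets of sample sizes are measured by

$$\Lambda(E)=\sum_{n\in E}\frac1{n\ln n},\qquad\text{so that }\ \Lambda([N,N^\kappa])\to\ln\kappa\ \text{ as }N\to\infty .$$

Ostrovsky and Sirota [16, Theorem 2.1] state that $|U_n/\sigma_n|_p\le C(d,r)(p/\ln p)^d|\Phi|_p$ for all $n$ and all kernels of rank $r<d$. Their variance formula has $\operatorname{Var}\Phi$ in place of $\delta_m$. For $p>2$ the statement fails with any constant independent of the kernel: the worst case grows like $n^{(d-r-1)/2+1/p}$ (Theorem 3.1). Yet each fixed kernel obeys a limit theorem [18], so the failure is temporary.

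**Our problem is to find at how many sample sizes a single kernel can misbehave, when only a norm of the kernel is known.**

Section 2 solves this problem for $\Delta_n$, up to constants, in every Orlicz class with $M(u)/u^p\uparrow\infty$. Section 3 gives examples and the corrected moment and tail estimates. Section 4 treats $D_n$ with no moments above the second.

The closest earlier results concern one sample size at a time. Moment inequalities in terms of the separate $g_m$ are given in [1], [6]; see [14] for kernels of small variance. The tail estimate in [5] is stated for $\sqrt n\,U_n$. Gaussian replacement in multilinear forms goes back to Rotar' [17]; see also [15]. For $d=2$, Huang, Liu, Duncan and Gandy [10] obtain an approximation which is uniform if $|\Phi|_\nu$ and the ratio $|g_1|_\nu/|g_1|_2$ are bounded for some $\nu>2$. For general degree, Huang, Austern and Orbanz [9] bound the error by a Lyapunov ratio. Slow rates are constructed in [9], [11].

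No norm of $\Phi$ controls the ratios $|g_m|_\nu/|g_m|_2$, and we assume nothing about them. To our knowledge, the size of the resulting exceptional set has not been studied.

## 2. Main result: exceptional sample sizes under the natural norming.

Fix $1\le r<d$ and put $s=d-r$. Let $M:[0,\infty)\to[0,\infty]$ be convex, left-continuous and not identically zero, with $M(0)=0$. We assume that

$$M(u)/u^p\ \text{ is non-decreasing},\qquad M(K)\le1\ \text{ for some }K>1 .$$

The second condition leaves room for kernels of unit variance. Let $\mathcal K$ be the class of kernels of rank at least $r$ with $\mathbf EM(|\Phi|)\le1$. For $b\ge1$ define

$$B(b)=\sup\{u:M(u)\le b\},\qquad h(b)=\frac b{B(b)^p},\qquad v(b)=\frac b{B(b)^2}.$$

For instance, the ball $|\Phi|_q\le K$, $p\le q\le\infty$, corresponds to $B(b)=Kb^{1/q}$.

The function $B>1$ is continuous and non-decreasing, and $B(\lambda b)\le\lambda^{1/p}B(b)$ for $\lambda\ge1$. Hence $h$ and $v$ are continuous and non-decreasing, $h(b)\le v(b)<b$, and $h(\lambda b)\le\lambda h(b)$. If $M(u)/u^p\to\infty$, both are unbounded.

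**Theorem 2.1.** *Let $p\ge2$, $M(u)/u^p\to\infty$ and $\varepsilon>0$. There is $A=A(d,p,M,\varepsilon)$ with the following property. If the integers $A\le n_0<n_1<\dots<n_s$ satisfy*

$$h(n_1)\ge A\,n_0,\qquad h(n_{k+1})\ge A\,n_k^{p/2}h(n_k)\quad(1\le k<s),\tag{2.1}$$

*then for every $\Phi\in\mathcal K$ at least one of $\Delta_{n_0},\dots,\Delta_{n_s}$ is at most $\varepsilon$.*

**Proof.** Steps 1–3 are versions of known facts (compare [6], [15], [17]), in the form needed here and in Section 4. In Steps 1 and 2 the constants depend only on $d$.

**1. Moment inequalities.** Let $Y_1,\dots,Y_n$ be independent and $t\ge2$. For $|I|=m\le d$ let $F_I\in L_t$ be a function of $Y_I$, centered in each argument. Then

$$\Big|\sum F_I\Big|_t\le Ct^{m/2}\Big|\Big(\sum F_I^2\Big)^{1/2}\Big|_t.\tag{2.2}$$

Indeed, colour $[n]$ at random with $m$ colours. A given $I$ receives all the colours with probability $m!/m^m$. By Jensen's inequality it suffices to bound the sum over such $I$ for a fixed colouring. Symmetrize in each colour in turn, at a total cost $2^m$, and apply (1.3) to the signs.

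For canonical $f$ it follows that

$$|Z_n(f)|_t\le Ct^{m/2}\min\big(|f|_t,\ |f|_2+t^{1/2}n^{1/t-1/2}|f|_t\big).\tag{2.3}$$

The first bound follows from Minkowski's inequality. For the second, $\binom nm^{-1}\sum f^2(\xi_I)$ is an average of means of $\lfloor n/m\rfloor$ independent copies of $f^2$ [8]. Apply to these means, with $y=t/2$, Rosenthal's inequality for independent non-negative variables [6]:

$$\Big|\sum X_i\Big|_y\le C\sum\mathbf EX_i+Cy\Big(\sum\mathbf EX_i^y\Big)^{1/y},\qquad y\ge1 .$$

**2. Gaussian replacement.** Let $f_m$ be canonical functions of $m\le d$ variables such that

$$|f_m|_2\le R,\qquad \mathbf E[f_m^2\mid\xi_J]\le\eta^2n^{|J|}\quad(\emptyset\ne J\subset[m]).$$

Then $Z=\sum_mZ_n(f_m)$ satisfies, for every $\varphi$ with three bounded derivatives,

$$|\mathbf E\varphi(Z)-\mathbf E\varphi(\Gamma Z)|\le CR^2\eta\,\sup|\varphi'''|.\tag{2.4}$$

To see this, write $\Gamma_{[i-1]}Z=V+Q$ and $\Gamma_{[i]}Z=V+Q'$, where $V$ collects the terms with $i\notin I$. Given all coordinates other than the $i$-th, $Q$ and $Q'$ have mean zero and equal variances. By Taylor's formula it suffices to show that $\mathbf E|Q|^3$ and $\mathbf E|Q'|^3$ are at most $CR^2\eta/n$.

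Clearly $\mathbf EQ^2\le dR^2/n$. For the fourth moment put $F_I=\Gamma_Tf_m(\xi_I)$, where $I\ni i$ and $T$ is arbitrary. Given the sample, $F_I$ is a Gaussian chaos with second moment $w_I=\mathbf E[f_m^2(\xi_I)\mid\xi_{I\setminus T}]$. By (1.3), independence and Jensen's inequality,

$$\mathbf EF_I^2F_{I'}^2\le9^d\,\mathbf Ew_Iw_{I'}\le9^d\,\mathbf E\big(\mathbf E[f_m^2(\xi_I)\mid\xi_{I\cap I'}]\big)^2\le9^dR^2\eta^2n^{|I\cap I'|}.$$

At most $n^{2m-j-1}$ pairs $I,I'\ni i$ have $|I\cap I'|=j$. So (2.2) gives $\mathbf EQ^4\le CR^2\eta^2/n$, and $\mathbf E|Q|^3\le(\mathbf EQ^2\,\mathbf EQ^4)^{1/2}\le CR^2\eta/n$. The same argument applies to $Q'$.

**3. A Lindeberg condition.** For $0<\eta<1$ put $\tau_m=\eta\,\sigma_nn^{(m+1)/2}$. Call $n$ *$m$-bad* if

$$n\,\mathbf E|g_m|^p\mathbf 1(|g_m|>\tau_m)>\tau_m^p.\tag{2.5}$$

We claim that for some $\eta=\eta(d,p,\varepsilon)$, every $n$ with $\Delta_n>\varepsilon$ is $m$-bad for some $m$.

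Suppose that $n$ is $m$-bad for no $m$. We have $U_n/\sigma_n=\sum Z_n(f_m)$ with $f_m=c_{m,n}\eta\sqrt n\,g_m/\tau_m$, and $|f_m|_2\le C$ by (1.2). Put

$$f'_m=\Pi\big(f_m\mathbf 1(|g_m|\le\tau_m)\big),\qquad Z'=\sum Z_n(f'_m).$$

The failure of (2.5) gives $|f_m-f_m'|_2\le C\eta$ and $|f_m-f'_m|_p\le C\eta n^{1/2-1/p}$. By (2.3) and (1.3),

$$|U_n/\sigma_n-Z'|_p+|G_n-\Gamma Z'|_p\le C\eta .$$

Further, $|f_m'|_2\le C$ and $|f_m'|_\infty\le C\eta\sqrt n$. Hence (2.4) applies to $Z'$, and (2.3) and (1.3) give $|Z'|_{2p}+|\Gamma Z'|_{2p}\le C$.

Take any sequence of such kernels and sizes with $\eta\to0$. Along a subsequence, $Z'$ and $\Gamma Z'$ converge in law, and by (2.4) the limits coincide. The bounded moments of order $2p$ give convergence in $W_p$. So $\Delta_n\to0$ along the subsequence, which proves the claim. Fix $\eta$ accordingly.

**4. Truncation.** By convexity, $\mathbf EM(2^{-d}|g_m|)\le1$. Since $M(u)/u^p$ is non-decreasing, $M(u)\ge h(b)u^p$ for $u>B(b)$. Therefore, for every $b\ge1$,

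$$\mathbf E|g_m|^p\mathbf 1\big(|g_m|>2^dB(b)\big)\le\frac{2^{dp}}{h(b)},\qquad \mathbf E|g_m|^p\le2^{dp}B(b)^{p-2}\Big(\delta_m+\frac1{v(b)}\Big).\tag{2.6}$$

**5. Location of the $m$-bad sizes.** Let $n$ be $m$-bad. Then $\delta_m>0$, so $m\ge r$. Also $\tau_m\le2^dB(n)$, since otherwise the first bound in (2.6), with $b=n$, contradicts (2.5).

Put $a=4^d\eta^{-2}$. By (1.2) we obtain $v(n)\le a/\delta_m$. If $m=d$ we also obtain $v(n)\le a$, so no $n\ge A$ is $d$-bad when $A$ is large.

For every $j$ with $\delta_j>0$ let $b_j$ be the largest solution of $v(b_j)=a/\delta_j$. We have shown that

$$n\le b_m.\tag{2.7}$$

The second bound in (2.6) gives $\mathbf E|g_m|^p\le C/h(b_m)$. With (2.5), this yields $h(b_m)\le C_0\,\sigma_n^{-p}n^{1-p(m+1)/2}$, where $C_0=C_0(d,p,\varepsilon)$. Since $\sigma_n^2\ge n^{-d}$,

$$h(b_m)\le C_0\,n^{1+p(d-m-1)/2}.\tag{2.8}$$

If $n>b_j$ for some $j$, then $\delta_j\ge1/v(n)$. Hence $\sigma_n^2\ge B(n)^2n^{-j-1}$, and

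$$h(b_m)\le C_0\,n^{p(j-m)/2}h(n).\tag{2.9}$$

**6. Descent through the levels.** Take $A>C_0$, and suppose that $\Delta_{n_k}>\varepsilon$ for all $k$. Call $k\in\{1,\dots,s\}$ *reached* if $\delta_{d-k}>0$ and $n_k>b_{d-k}$.

The size $n_0$ is $(d-k)$-bad for some $1\le k\le s$. By (2.1) and (2.8),

$$h(n_k)\ge A\,n_0^{1+p(k-1)/2}>h(b_{d-k}).$$

So this $k$ is reached.

Now let $k$ be the largest reached index. The size $n_k$ is $(d-k')$-bad for some $1\le k'\le s$, and $k'\ne k$ by (2.7). If $k'<k$, then (2.7) and (2.9) give $h(n_k)\le C_0n_k^{-1}h(n_k)$, which is impossible. If $k'>k$, then (2.1) and (2.9) give

$$h(n_{k'})\ge A\,n_k^{p(k'-k)/2}h(n_k)>h(b_{d-k'}).$$

Thus $k'$ is reached, contrary to the choice of $k$. ∎

We turn to the *lower bounds*. If (2.1) is reversed, the whole interval from $n_0$ to $n_s$ can be exceptional.

**Theorem 2.2.** *Let $p\ge2$, $M(u)/u^p\to\infty$ and $L\ge1$. There is $c_0=c_0(d,p,M,L)>0$ with the following property. Suppose that the real numbers $n_0\ge1/c_0$ and $n_1,\dots,n_s\ge1$ satisfy*

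$$h(n_1)\le c_0n_0,\qquad h(n_{k+1})\le c_0n_k^{p/2}h(n_k)\quad(1\le k<s).\tag{2.10}$$

*Then there is $\Phi\in\mathcal K$ of rank $r$ such that, for all integers $n\in[n_0,n_s]$,*

$$|U_n/\sigma_n|_p\ge L\quad\text{if }p>2,\qquad |U_n/\sigma_n|_1\le1/L\quad\text{if }p=2 .$$

*For large $L$, either inequality implies $\Delta_n\ge1$.*

**Proof.**

**1. A model kernel.** Let $\xi_i=(\chi_i,\zeta_{1,i},\dots,\zeta_{s,i})$ have independent components. Here $\chi_i$ is a symmetric sign, and $\zeta_{k,i}$ is a copy of a bounded symmetric variable $\zeta_k$, with $\zeta_s\not\equiv0$. Put

$$\Phi_0=\chi_1\cdots\chi_d+\sum_{k=1}^s\ \sum_{I\subset[d],\,|I|=d-k}\ \sum_{i\in I}\zeta_{k,i}\prod_{j\in I\setminus\{i\}}\chi_j,\qquad \Phi=\frac{\Phi_0}{|\Phi_0|_2}.\tag{2.11}$$

The rank is $r$, and $|\Phi_0|_2\ge1$. Let $a_0=(1-1/K)/(d2^d)$. By convexity, $\Phi\in\mathcal K$ whenever $\mathbf EM(|\zeta_k|/a_0)\le1$ for all $k$.

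The U-statistic of $\Phi_0$ is an orthogonal sum $U_n^0=H_0+\dots+H_s$, where $|H_0|_2^2\asymp n^{-d}$ and, for $k\ge1$,

$$H_k=n^{-(d-k+1)/2}\sum_{i=1}^n\zeta_{k,i}P_{k,i},\qquad |H_k|_2^2\asymp n^{k-d}\,\mathbf E\zeta_k^2 .\tag{2.12}$$

Each $P_{k,i}$ is a multiple of the elementary symmetric polynomial of degree $d-k-1$ in $(\chi_j)_{j\ne i}$, and $|P_{k,i}|_2\asymp1$. For $y>0$ we claim that

$$\mathbf P\big(|U_n^0|\ge c\,n^{-(d-k+1)/2}y\big)\ge c\min\big(1,\ n\mathbf P(|\zeta_k|\ge y)\big),\qquad c=c(d).\tag{2.13}$$

Let $i$ be the first index with $|\zeta_{k,i}|\ge y$, if there is one. It is independent of the $\chi_j$, so by (1.3) we have $|P_{k,i}|\ge c$ with conditional probability at least $c$. Reversing the sign of $\zeta_{k,i}$ preserves the law and this event. It changes $U_n^0$ by at least $2c\,n^{-(d-k+1)/2}y$, which proves (2.13).

We now take

$$\mathbf P\big(|\zeta_k|=a_0B(b_k)\big)=1/b_k=1-\mathbf P(\zeta_k=0),\tag{2.14}$$

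with parameters $b_k\ge1$ to be chosen. Then $\Phi\in\mathcal K$ and $\mathbf E\zeta_k^2=a_0^2/v(b_k)$. For $n\le b_k$, (2.13) gives

$$\mathbf E|U_n^0|^p\ge cX_k,\qquad X_k:=n^{1-p(d-k+1)/2}/h(b_k).\tag{2.15}$$

**2. Choice of the parameters.** Let $\mu$ be large and $\lambda=\mu^{1+p/2}$. We shall take $c_0<\lambda^{-2}$ small in terms of $\mu$. Put $b_0=n_0$, and choose $b_1,\dots,b_s$ so that

$$h(b_1)=n_0/\lambda,\qquad h(b_{k+1})=b_k^{p/2}h(b_k)/\lambda .$$

For $k\ge1$ we have $b_k\ge h(b_k)\ge n_0/\lambda$, and $b_{k+1}/b_k\ge h(b_{k+1})/h(b_k)\ge n_0/\lambda^2>1$. Induction using (2.10) and $h(\mu b)\le\mu h(b)$ shows that $\mu n_k<b_k$ for $1\le k\le s$.

Fix $n\in[n_0,n_s]$, and let $k\ge1$ be the least index with $n\le b_k/\mu$. Since $v(b)^{p/2}=b^{p/2-1}h(b)$, (2.12) gives $X_k/|H_l|_2^p\asymp\Theta_l$, with constants independent of $\mu$, where

$$\Theta_l=\lambda^{k-l}\,\frac n{b_l}\prod_{l<i<k}\Big(\frac n{b_i}\Big)^{p/2}\quad(0\le l<k),$$

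$$\Theta_l=\Big(\frac{b_l}n\Big)^{p/2-1}\prod_{k\le i<l}\frac1\lambda\Big(\frac{b_i}n\Big)^{p/2}\quad(k\le l\le s).$$

For $i<k$ we have $n/b_i>1/\mu$. Hence $\Theta_l\ge\mu$ for $l<k$.

**3. The case $p>2$.** Here $\Theta_k\ge\mu^{p/2-1}$. For $l>k$ we have $\Theta_l\ge(n_0/\lambda^2)^{p/2-1}\lambda^{-d}\ge\mu$, if $c_0$ is small. By (2.15), $\mathbf E|U_n/\sigma_n|^p\ge c\min_l\Theta_l\ge L^p$ for large $\mu$. Then $\Delta_n\ge L-(p-1)^{d/2}$.

**4. The case $p=2$.** For $l<k$, (2.15) gives $|H_l|_2\le C\mu^{-1/2}|U_n^0|_2$. For $l\ge k$ we have $\mathbf P(H_l\ne0)\le n/b_l\le1/\mu$, so $|H_l|_1\le\mu^{-1/2}|H_l|_2$. Thus $X=U_n/\sigma_n$ satisfies $|X|_1\le C\mu^{-1/2}\le1/L$ for large $\mu$.

In any coupling, $\mathbf EXG_n\le|X|_{4/3}|G_n|_4\le3^{d/2}L^{-1/2}$. Therefore $\Delta_n^2\ge2-2\cdot3^{d/2}L^{-1/2}$. ∎

For Lebesgue balls the two theorems give the exact total size of the exceptional set. For $0<p<q\le\infty$ put

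$$\kappa(p,q)=\frac1\rho\Big(1+\frac p{2\rho}\Big)^{d-r-1},\qquad \rho=1-\frac pq .\tag{2.16}$$

**Corollary 2.1.** *Let $2\le p<q\le\infty$, $K>1$ and $0<\varepsilon<1$. With the supremum taken over kernels of rank at least $r$ such that $|\Phi|_q\le K$,*

$$\lim_{N\to\infty}\ \sup_\Phi\ \Lambda\{n\ge N:\ \Delta_n>\varepsilon\}=\ln\kappa(p,q).$$

**Proof.** Here $h(b)=K^{-p}b^\rho$. For a suitable $A'>1$, condition (2.1) follows from

$$n_1\ge A'n_0^{1/\rho},\qquad n_{k+1}\ge A'n_k^{1+p/(2\rho)}\quad(k\ge1).$$

Let $n_0$ be the least $n\ge N$ with $\Delta_n>\varepsilon$. Choose each following $n_k$ as the least such size allowed by these inequalities. By Theorem 2.1 the process stops before it produces $n_s$.

So the exceptional set lies in $[n_0,A'n_0^{1/\rho}]$ and at most $s-1$ intervals $[n_k,A'n_k^{1+p/(2\rho)}]$. Their total measure is at most $\ln\kappa(p,q)+o(1)$. Conversely, equality in (2.10) with $n_0=N$ gives an exceptional interval $[N,cN^{\kappa(p,q)}]$. ∎

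## 3. Examples. Moment and tail estimates in Orlicz and Grand Lebesgue spaces.

In the next three examples $p=2$ and $0<\varepsilon<1$. Theorems 2.1 and 2.2 show how far a run of consecutive sizes with $\Delta_n>\varepsilon$ can extend from a large $N$.

**Example 3.1.** Let $|\Phi|\le K$. The recursion reads $n_1\asymp N$, $n_{k+1}\asymp n_k^2$. For $s\ge2$ the longest run ends at the order $N^{2^{s-1}}$. With $r=1$, this is $N^2$, $N^4$, $N^8$ for $d=3,4,5$. Under the Berry–Esseen assumption $|\Phi|_3\le K$, the exponent is $3\cdot4^{s-1}$ for all $s\ge1$.

**Example 3.2.** Let $M(u)=(u/K)^2\exp((u/K)^\beta-1)$ with $\beta>0$. Then $B(b)\asymp(\ln eb)^{1/\beta}$, and the longest run ends at the order $\big(N\ln^{2/\beta}N\big)^{2^{s-1}}$.

**Example 3.3.** Let $M(u)=(u/K)^2\log_2(1+u/K)$. Then $h(b)\asymp\ln(eb)$, so $\ln n_1\asymp N$ and $\ln n_{k+1}\asymp n_k\ln n_k$. The end of the longest run is a tower: its $s$-fold logarithm has order $N$.

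Next we find how large the moments can be at an exceptional size. For $p>2$ the function $v$ increases strictly to infinity, because $v(\lambda b)\ge\lambda^{1-2/p}v(b)$.

**Theorem 3.1.** *Let $p>2$ and $n\ge d$, and define $b$ by $v(b)=n^{d-r}$. Every $\Phi\in\mathcal K$ satisfies*

$$|U_n/\sigma_n|_p\le C(d)\,p^{d/2}\big(|\Phi|_p+(b/n)^{1/2-1/p}\big).\tag{3.1}$$

*Moreover, $\sup_{\mathcal K}|U_n/\sigma_n|_p\asymp(b/n)^{1/2-1/p}$, with constants depending on $d,p,M$. For the ball $|\Phi|_p\le K$, $K>1$, this order is $n^{(d-r-1)/2+1/p}$.*

**Proof.** We estimate each term of (1.1), divided by $\sigma_n$. By (1.2) and the first bound in (2.3), the term $m=d$ contributes at most $Cp^{d/2}|\Phi|_p$.

For $r\le m<d$ put $y=\sigma_nn^{m/2}$. Then $y^2\ge\max(\delta_m,1/v(b))$, so (2.6) gives

$$\mathbf E|g_m/y|^p\le2^{dp+1}\big(B(b)/y\big)^{p-2}\le2^{dp+1}b^{p/2-1}.$$

The second bound in (2.3) now gives (3.1). Since $b\ge n$ and $|\Phi|_p$ is bounded on $\mathcal K$, the upper estimate of the supremum follows.

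For the lower estimate, use (2.11) with $\zeta_k=0$ for $k<s$, and with $\zeta_s$ given by (2.14) for $b_s=b$. Then $|U_n^0|_2^2\asymp n^{-d}$, and (2.15) yields

$$\mathbf E|U_n/\sigma_n|^p\ge c\,n^{1+p(s-1)/2}/h(b)=c\,(b/n)^{p/2-1}.\qquad∎$$

For the uniform tail function of [16] there is a dichotomy.

**Theorem 3.2.** *Let $\overline T(x)=\sup_{\Phi\in\mathcal K}\sup_n\mathbf P(|U_n|>x\sigma_n)$ for $x\ge1$. If $d-r=1$ and $B$ is bounded, then $\overline T(x)\le C\exp(-cx^{2/d})$. In all other cases*

$$c(d)\,x^{-2}\le\overline T(x)\le x^{-2}.$$

**Proof.** In the first case $|\Phi|\le K':=\sup B$. Apply (3.1) to the ball $|\Phi|_\infty\le K'$, for which $b=K'^2n$. This gives $|U_n/\sigma_n|_t\le CK't^{d/2}$ for all $t>2$, and Markov's inequality gives the tail bound.

In the other cases the upper bound is Chebyshev's inequality. For the lower bound use (2.11) with $\zeta_k=0$ for $k<s$. Let $|\zeta_s|$ equal $y=C_1xn^{(1-s)/2}$ with probability $1/b$, where $b=C_1^2x^2n$, and vanish otherwise.

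As $n\to\infty$, either $y\to0$, or $y$ is constant and $B(b)\to\infty$. So eventually $y\le a_0B(b)$, and $\Phi\in\mathcal K$. By (2.12), $|U^0_n|_2\le C(d)n^{-d/2}$. If $C_1=C_1(d)$ is large, (2.13) gives $\mathbf P(|U_n|>x\sigma_n)\ge c\,(C_1x)^{-2}$. ∎

**Remark 3.1.** The same lower bound holds on a Grand Lebesgue ball $\sup_{t\ge2}|\Phi|_t/\psi(t)\le K$, where $K>1$, $1\le\psi\le\infty$ and $\psi(t)\to\infty$. Indeed, the norm of $\zeta_s$ is $y\sup_tb^{-1/t}/\psi(t)$, which tends to zero as $n\to\infty$. So on these spaces the constant in [16, Theorem 3.1] must also depend on the kernel. Our examples do not contradict the estimate (2.10) of [16], which has $n^{-r/2}$ in place of $\sigma_n$.

## 4. Arbitrary norming: kernels with finite variance only.

The long runs in Example 3.3 arise because rare values inflate $\sigma_n$. When the norming is free, the tower disappears and no moment above the second is needed. In this section all constants depend only on $d$, unless stated otherwise.

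**Theorem 4.1.** *For every kernel with $\mathbf E\Phi=0$ and $\mathbf E\Phi^2=1$, and every $0<\varepsilon\le1/2$,*

$$\sum_{n\ge d:\ D_n>\varepsilon}\frac1{n\ln n}\le C(d)\Big(\ln\frac1\varepsilon+\ln\ln\frac e{|\Phi|_1}\Big).\tag{4.1}$$

**Proof.**

**1. Outline and origins.** We replace $|g_m|_2$ by an interpolation norm which increases with $n$. Where this norm is nearly constant, duality provides a kernel to which (2.4) applies. We then count the remaining scales.

Norms of this kind come from the inequalities of Johnson and Schechtman [13] and of Giné, Latała and Zinn [6]. The search for flat scales is the usual metastability argument [19]. For decompositions obtained from the Hahn–Banach theorem, compare [7]. For limit theorems for sums along most sample sizes, see [2].

**2. The interpolation norm.** For a square integrable function $u$ of $m$ variables, $J\subset[m]$ and $t>0$, put

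$$\|u\|_J=\mathbf E\big(\mathbf E[u^2\mid\xi_J]\big)^{1/2},\qquad [u]_t=\inf\Big\{\sum_{J\subset[m]}t^{|J|/2}\|u_J\|_J:\ u=\sum_Ju_J,\ u_J\in L_2\Big\}.$$

The norm $[u]_t$ is non-decreasing in $t$. We have $[u]_t\le\|u\|_\emptyset=|u|_2$, and $[u]_t\ge|u|_1$ for $t\ge1$. Each $\mathbf E_j$ contracts each $\|\cdot\|_J$, and permutations of the variables preserve $[\cdot]_t$. Hence $[\Pi u]_t\le2^m[u]_t$. Moreover,

$$|Z_n(\Pi u)|_1\le C[u]_n.\tag{4.2}$$

To prove this, let $u^0=\prod_j(1-\mathbf E_j)u$. Then $m!\,n^{m/2}Z_n(\Pi u)$ is the sum of $u^0(\xi_{i_1},\dots,\xi_{i_m})$ over distinct indices. Fix the indices in the positions $J$, in one of at most $n^{|J|}$ ways, and condition on these observations. Terms with different sets of remaining indices are orthogonal. So the sum over the remaining indices has conditional second moment at most $m!\,n^{m-|J|}\mathbf E[(u^0)^2\mid\xi_J]$, evaluated at the fixed observations. Thus $|Z_n(\Pi u)|_1\le Cn^{|J|/2}\|u\|_J$ for every $J$, and (4.2) follows.

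**3. Flat scales.** Let $\theta>0$ be small, $\lambda=\theta^{-2}$ and $\omega_m(t)=[g_m]_t$. Call $m$ *flat at $n$* if

$$\omega_m(\lambda n)<(1+\theta^2)\,\omega_m(n/\lambda).$$

Assume this, and put $w=\omega_m(n/\lambda)$, so that $\omega_m(n)/2\le w\le\omega_m(n)$. Take a nearly optimal decomposition of $g_m$ at $t=\lambda n$, and let $u=u_\emptyset$. Then

$$|u|_2\le(1+\theta^2)w,\qquad [g_m-u]_n\le2\theta w,\qquad [g_m-u]_{n/\lambda}\le2\theta^2w .$$

By the Hahn–Banach theorem there is $\phi\in L_2$ with $\mathbf E\phi g_m=w$ and $|\mathbf E\phi z|\le[z]_{n/\lambda}$ for all $z\in L_2$. Testing on $z=\phi\mathbf 1_E$, with $E\in\sigma(\xi_J)$, gives $\mathbf E[\phi^2\mid\xi_J]\le(n/\lambda)^{|J|}$. In particular $|\phi|_2\le1$.

Since $\mathbf E\phi u\ge(1-2\theta^2)w$,

$$|u-w\phi|_2^2\le w^2\big[(1+\theta^2)^2-2(1-2\theta^2)+1\big]\le7\theta^2w^2 .$$

Therefore $f_m=w\Pi\phi$ satisfies $[g_m-f_m]_n\le C\theta w$. For small $\theta$ it follows that $|f_m|_2\ge[f_m]_n\ge w/2$. The conditional bounds on $\phi$ are preserved by each $\mathbf E_j$ and by permutations. Together with (4.2), this gives

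$$\frac w2\le|f_m|_2\le w,\qquad \mathbf E[f_m^2\mid\xi_J]\le C\theta^2w^2n^{|J|}\ \ (J\ne\emptyset),\qquad |Z_n(g_m-f_m)|_1\le C\theta w.\tag{4.3}$$

**4. Approximation.** Let $S=\max_mn^{-m/2}\omega_m(n)$. Call $m$ *essential at $n$* if $n^{-m/2}\omega_m(n)\ge\theta S$. Suppose that every essential $m$ is flat at $n$, and put

$$Z=S^{-1}\sum_{m\ \text{essential}}c_{m,n}\,n^{-m/2}Z_n(f_m).$$

By (4.2) and (4.3), $|U_n/S-Z|_1\le C\theta$. By orthogonality, $|\Gamma Z|_2=|Z|_2\ge c$. Also (2.4) applies to $Z$ with $R=C$ and $\eta=C\theta$.

Smooth the indicator of a half-line on the scale $\tau\le1$. With (1.4), this gives $D_n\le C(\theta\tau^{-3}+\tau^{1/d})$. Taking $\tau=\theta^{1/4}$ and $\theta=c\,\varepsilon^{4d}$, with $c$ small, we obtain $D_n\le\varepsilon$.

**5. Counting.** It remains to bound $\Lambda(E_m)$, where $E_m$ is the set of sizes at which $m$ is essential and not flat. Since $|\Phi|_1\le2^d\max_j|g_j|_1$, we have $S\ge2^{-d}|\Phi|_1n^{-d/2}$. Hence

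$$\omega_m(n)\ge\theta\,2^{-d}|\Phi|_1\,n^{-d/2},\qquad n\in E_m.\tag{4.4}$$

The sizes $n<\lambda$ contribute at most $C\ln\lambda$. Each block $[\lambda^j,\lambda^{j+1})$, $j\ge1$, has measure at most $2/j$. Let $\mathcal J$ be the set of $j\ge1$ whose blocks meet $E_m$. We may assume it is non-empty, with least element $j_0$. For $j\in\mathcal J$,

$$\omega_m(\lambda^{j+2})\ge(1+\theta^2)\,\omega_m(\lambda^{j-1}).$$

Take logarithms and sum over $j\in\mathcal J$ with $j\ge j_0+2$. The intervals $[j-1,j+2)$ cover each point at most three times, and $\omega_m\le1$. So, by (4.4),

$$(|\mathcal J|-2)\ln(1+\theta^2)\le3\ln\frac1{\omega_m(\lambda^{j_0+1})}\le Cj_0\,\ln\lambda\,\ln\frac e{|\Phi|_1}.$$

Thus $|\mathcal J|\le R'j_0$ with $R'=C\lambda\ln\lambda\,\ln(e/|\Phi|_1)$. Consequently $\sum_{j\in\mathcal J}1/j\le1+\ln(1+R')$, whatever the value of $j_0$. Summing over $m$ gives (4.1). ∎

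The lower bound uses truncated Pareto variables, and the exponent (2.16) at a value $p=\alpha<2$.

**Theorem 4.2.** *Let $3/2\le\alpha<2\le q\le\infty$, $K>1$ and $1<\kappa'<\kappa(\alpha,q)$. For every sufficiently large $N$ there is a kernel of rank $r$, with $|\Phi|_q\le K$ and $|\Phi|_1\ge1/2$, such that*

$$D_n\ge c(d)\,(2-\alpha)^2\qquad\text{for all }n\in[N,N^{\kappa'}].$$

**Proof.**

**1. The kernel.** Let $\rho=1-\alpha/q$. Choose $\rho'>\rho$ so close to $\rho$ that the numbers

$$\beta_k=\frac1{\rho'}\Big(1+\frac\alpha{2\rho'}\Big)^{k-1}$$

satisfy $\beta_s>\kappa'$. Put $b_k=N^{\beta_k}$. In (2.11) take

$$|\zeta_k|=a\,b_k^{1/q}\min\big(1,(b_kY_k)^{-1/\alpha}\big),$$

with $Y_k$ uniform on $(0,1)$. Then $|\zeta_k|_q\le C(\alpha,q)\,a$. Fix $a>0$, independent of $N$, so that $|\Phi_0-\chi_1\cdots\chi_d|_q\le\min(K-1,1/3)$. This gives $|\Phi|_q\le K$ and $|\Phi|_1\ge1/2$.

**2. The scale of each level.** Put $S_0=n^{-d/2}$ and

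$$y_k=a\,b_k^{1/q}\min\big((n/b_k)^{1/\alpha},(n/b_k)^{1/2}\big),\qquad S_k=n^{-(d-k+1)/2}y_k .$$

If $n\ge b_k$, then $n\mathbf E\zeta_k^2\le2y_k^2/(2-\alpha)$. If $n<b_k$, then $|\zeta_k|\le y_k(nY_k)^{-1/\alpha}$, so

$$n\mathbf E\zeta_k^2\mathbf 1(nY_k\ge1)\le\frac{2y_k^2}{2-\alpha},\qquad n\mathbf E|\zeta_k|\mathbf 1(nY_k<1)\le3y_k .$$

Let $S=\max_{0\le k\le s}S_k$ and $X=U_n^0/S$. By (2.12), $|X|_1\le R:=C(2-\alpha)^{-1/2}$.

**3. The dominant level.** As $N\to\infty$, $S_1/S_0=y_1\to\infty$ uniformly in $n\ge N$. Indeed, for $n\le b_1$ we have $y_1\ge aN^{(1-\rho/\rho')/\alpha}$. For $n>b_1$ use $y_1\ge ab_1^{1/q}$ if $q<\infty$, and $\beta_1<1$ if $q=\infty$.

For $1\le k<s$, the ratio $S_{k+1}/S_k$ increases with $n$, and for $n\le b_k$ it equals $(n/b_k^{\rho/\rho'})^{1/2}$. So if $S=S_k$ and $N$ is large, then either $1\le k<s$ and $n\le b_k^{\rho/\rho'}$, or $k=s$ and $n\le b_s^{\kappa'/\beta_s}$. In both cases $b_k/n\to\infty$ uniformly on $[N,N^{\kappa'}]$.

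For fixed $x\ge1$ and large $N$ we therefore have $n\mathbf P(|\zeta_k|\ge xy_k)=x^{-\alpha}$. By (2.13),

$$\mathbf P(|X|\ge cx)\ge cx^{-2}.$$

**4. Comparison with a chaos.** Let $G\in\mathcal G$ be at Kolmogorov distance $\varepsilon$ from $X$. We may assume that $\varepsilon$ is smaller than a suitable constant. The second part of (1.3) and Markov's inequality for $X$ then give $|G|_2\le CR$. The first part of (1.3), with $t=4$, yields

$$cx^{-2}\le CR^4x^{-4}+2\varepsilon .$$

Taking $x^2$ to be a large multiple of $R^4$ gives $\varepsilon\ge cR^{-4}$, as required. ∎

**Corollary 4.1.** *(a) The order $\ln(1/\varepsilon)$ in (4.1) is exact as $\varepsilon\to0$, already for kernels with $|\Phi|_1\ge1/2$.*

*(b) Let $2<q\le\infty$ and $K>1$. With the supremum taken as in Corollary 2.1,*

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \sup_\Phi\ \Lambda\{n\ge N:\ D_n>\varepsilon\}=\ln\kappa(2,q).$$

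**Proof.** For (a), take $q=2$ and $2-\alpha=C\sqrt\varepsilon$ in Theorem 4.2. Since $\kappa(\alpha,2)\ge2/(2-\alpha)$, the sum in (4.1) can exceed $\frac12\ln(1/\varepsilon)-C$.

For (b), the lower bound is Theorem 4.2 with $\alpha\uparrow2$. For the upper bound take $p=2$. By (1.4), $D_n\le\Delta_n^2\tau^{-2}+C\tau^{1/d}$ for every $\tau>0$, so Corollary 2.1 applies. ∎

**Remark 4.1.** In particular, the exponent $2^{d-r-1}$ for bounded kernels does not come from dividing by $\sigma_n$. As $\varepsilon\to0$, no other norming, centering or approximating element of $\mathcal G$ lowers it.

## 5. Concluding remarks.

**A.** Step 3 of the proof of Theorem 2.1 uses compactness, so we have no explicit dependence of $A$ on $\varepsilon$. The best constant in (4.1) is also open.

**B.** All our lower bounds use the single polynomial (2.11), up to normalization, and only the law of the observations varies. The exceptional runs therefore occur in the usual statistical setting, where the kernel is known and the law is not.

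**C.** For V-statistics the diagonal terms make the Hoeffding components depend on $n$. We do not know whether the exponent (2.16) remains the same there.
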